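\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled]{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Optimal sample complexity of bilevel stochastic optimization with degenerate lower-level constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

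\begin{abstract}
The convergence theory of the bilevel stochastic gradient method with nonlinear lower-level constraints requires linear independence, strict complementarity, and second-order sufficiency at every upper-level point. Together, these conditions forbid any change of the active set.

We replace them by a single error bound, with exponent $\gamma\in(0,1]$, for the lower-level KKT system. The constraints may be nonconvex, coupled, and sampled. Suppose that $p$ derivatives of the KKT data can be sampled, that $\gamma(p+1)>1$, and let $\omega=2(p+1)/(\gamma(p+1)-1)$. We give a model-based method that needs $O(\epsilon^{-1-\omega})$, $O(\epsilon^{-\max\{\omega/2,2/\gamma\}})$, and $O(\epsilon^{-\omega})$ samples in the nonconvex, strongly convex, and convex cases, independently of the dimensions. All three bounds are optimal, for every $p$, when $\gamma=1$ (no strict complementarity) and when $\gamma=1/2$ (no linear independence). In the latter case, Hessians admit no dimension-free bound at all, whereas third derivatives do. Our bounds count samples, and the model subproblems are assumed to be solved globally.
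\end{abstract}

\section{Introduction}

Bilevel models describe decisions that must anticipate the solution of another optimization problem. In applications such as continual learning, resource allocation, and adversarial training, that problem has inequality constraints and is known only through samples. We study the problem
\begin{equation}\label{BLP}\tag{BLP}
\begin{split}
\min_{x\in\R^n,\,y\in\R^m}\ \ & f_u(x,y)\\
\text{s.t.}\ \ & x\in X,\qquad y\in\argmin_{y\in Y(x)} f_\ell(x,y),
\end{split}
\end{equation}
where $X$ is closed and convex and $Y(x)=\{y: c_I(x,y)\le0,\ c_E(x,y)=0\}$ is defined by finitely many smooth, possibly nonconvex, functions $c=(c_I,c_E)$. We suppose that the lower-level (LL) problem has a unique solution $y(x)$ for each $x\in X$. The upper-level (UL) problem then reads
\begin{equation}\label{reduced}
f_*\;=\;\inf_{x\in X} f(x),\qquad f(x)=f_u(x,y(x)).
\end{equation}

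The classical route to~\eqref{reduced} assumes that the linear independence constraint qualification (LICQ), strict complementary slackness (SCS), and the second-order sufficient condition (SOSC) hold at every $y(x)$. The map $y(\cdot)$ is then differentiable, and one linear system gives the adjoint gradient $\nabla f=\nabla_xf_u+\nabla y\,\nabla_yf_u$. These hypotheses are restrictive. They already fail for $\min_{y\ge0}(y-x)^2$ at $x=0$. Jiang, He, Hong, and Zhang~\cite{JHHZ} showed that they force the active set to be constant, and that small perturbations of the problem cannot in general restore them. This paper determines how many samples are needed without them.

\subsection{Bilevel stochastic methods}

Without LL constraints and with $f_\ell(x,\cdot)$ strongly convex, $O(\epsilon^{-4})$ stochastic gradients and Hessians suffice, up to logarithms, to reach $\|\nabla f\|\le\epsilon$~\cite{CSY}, which improved the first bounds in~\cite{GW}. When only gradients are available, the optimal exponents have recently been identified~\cite{GWY,PY,WZ}.

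The work closest to ours is that of Giovannelli, Kent, and Vicente~\cite{GKV}. Their bilevel stochastic gradient (BSG) method handles nonlinear, nonconvex, and sampled LL constraints under LICQ, SCS, and SOSC. They obtain asymptotic stationarity for nonconvex $f$, a $1/k$ rate for strongly convex $f$, and a $1/\sqrt{k}$ rate for convex $f$. All errors at iteration $k$ must be of the order of the stepsize $\alpha_k$, which takes about $\alpha_k^{-2}$ samples. By our count, their bounds thus amount to $\epsilon^{-8}$, $\epsilon^{-3}$, and $\epsilon^{-4}$ samples in the three cases.

Finite-time guarantees on $f$ without SCS mostly concern strongly convex LL problems with linear constraints satisfying LICQ, and they target $(\delta,\epsilon)$-Goldstein stationarity. With exact derivatives, Kornowski et al.~\cite{KPWZS} need $\tilde O(n\delta^{-1}\epsilon^{-3})$ gradients. Zhao et al.~\cite{ZMHAW} remove the factor $n$, and also treat convex constraints, assuming that active sets can be identified. With a stochastic UL objective, Khanduri et al.~\cite{KTZLH} need $\tilde O(\delta^{-1}\epsilon^{-4})$ iterations, again with exact active sets. Phan and Wang~\cite{PW} report $\tilde O(\delta^{-1}\epsilon^{-5})$ stochastic gradients for fixed $\delta$. Penalty methods such as~\cite{SHWL} aim instead at KKT points of a reformulation.

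Our method draws on ideas from composite optimization. Exact penalties with fractional powers of an error bound are classical~\cite{LPR}. Keeping the complementarity structure in the subproblem goes back at least to Savard and Gauvin~\cite{SG}. Regularized high-order models of composite functions are analyzed in~\cite{CGT,NN}. For a convex function of a smooth expectation, prox-linear methods need $O(\epsilon^{-5})$ samples~\cite{ZX,TPN}, and our nonconvex bound has this same exponent when $p=\gamma=1$. Our estimator is the recursion of~\cite{CO}, with increments sampled at a random point of each step as in~\cite{ZSMHK} (see also~\cite{ACDFSS}). Our lower bounds use the chain technique of~\cite{CDHS} and the Bernoulli masking of~\cite{ACDFSW}.

\subsection{Contributions of the paper}

Our first contribution is a convergence theory for the three cases of~\cite{GKV} that assumes none of LICQ, SCS, and SOSC. We only require that, near $y(x)$, the distance to $y(x)$ be bounded by a power $\gamma$ of the KKT residual. One can take $\gamma=1$ under LICQ and the strong SOSC, and $\gamma=1/2$ for strongly convex LL problems with bounded multipliers. The oracle samples derivatives of $f_u$ up to order $p$ and of the LL functions up to order $p+1$. On a compact set $X$, the setting of~\cite{GKV} falls under $p=\gamma=1$. With
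\begin{equation}\label{nu}
\nu=\gamma(p+1)-1\qquad\text{and}\qquad\omega=\frac{2(p+1)}{\nu},
\end{equation}
we obtain the exponents in Table~\ref{tab} whenever $\nu>0$. They include all the samples spent on the LL problem. In the nonconvex case, $f$ need not even be Lipschitz continuous, and limit points admit no feasible descent direction. In the two convex cases we take $y(\cdot)$ to be Lipschitz continuous, which is automatic for $\gamma=1$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\toprule
$f$ & BSG~\cite{GKV} & any $\nu>0$ & $\gamma=1$ & $\gamma=\frac12$, $p\ge2$ & $\gamma=\frac12$, $p=1$\\
\midrule
nonconvex & $8$ & $1+\omega$ & $3+\frac2p$ & $5+\frac8{p-1}$ & $\infty$\\[3pt]
strongly convex & $3$ & $\max\{\frac\omega2,\frac2\gamma\}$ & $2$ & $\max\{2+\frac4{p-1},4\}$ & $\infty$\\[3pt]
convex & $4$ & $\omega$ & $2+\frac2p$ & $4+\frac8{p-1}$ & $\infty$\\
\bottomrule
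\end{tabular}
\caption{Exponent of $1/\epsilon$ in the number of samples. The BSG column requires LICQ, SCS, and SOSC. The last three columns are optimal, and $\infty$ means that no dimension-free bound exists.}\label{tab}
\end{table}

Our second contribution is a matching lower bound, valid for all randomized algorithms, for each entry in the last three columns. Two consequences stand out. First, if LICQ is weakened to Slater's condition, then gradients and Hessians cannot give any dimension-free guarantee, even when the LL problem is a well-conditioned quadratic program and $f$ is linear. One more derivative restores a polynomial bound. Second, in the nonconvex and convex cases every further derivative strictly lowers the optimal exponent. This is unlike smooth single-level optimization, where the exponent stops improving at second order~\cite{ACDFSS}.

These are results on sample complexity. Unlike BSG, our method globally minimizes a nonconvex model at each iteration. This uses no samples but may take exponential time. The lower bounds hold regardless of computing time. They concern the larger problem classes introduced here, and do not exclude faster rates when SCS holds with a uniform margin.

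\subsection{Organization of this paper}

Section~\ref{sec:method} presents the method. Section~\ref{sec:ass} states the assumptions, the sensitivity results, and the stationarity measure. The rates are proved in Section~\ref{sec:rates} and shown to be optimal in Section~\ref{sec:lower}. Section~\ref{sec:end} lists some open questions. Vectors carry the Euclidean norm and derivatives the induced operator norm, while $\|\cdot\|_F$ is the Frobenius norm. The operations $\min$, $(\cdot)_+$, and the product $\circ$ act componentwise.

\section{The bilevel stochastic model method}\label{sec:method}

We write $w=(x,y)$ and $w(x)=(x,y(x))$. The constants used in this section are specified in Section~\ref{sec:ass}.

\subsection{The lower-level data and the KKT residual}

The LL KKT conditions at $w$ depend only on the data
\[
D(w)=\big(\nabla_yf_\ell(w),\ c(w),\ \nabla_yc(w)\big),
\]
which we regard as a single Euclidean vector. Given $Z\ge0$, let $\mathcal Z=\{z=(z_I,z_E):z_I\ge0,\ \|z\|\le Z\}$. The KKT residual of any triple $(g,c,J)$ is
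\begin{equation}\label{R}
R(g,c,J)=\frac1{1+Z}\,\min_{z\in\mathcal Z}\big\|\big(g+Jz,\ \min(z_I,-c_I),\ c_E\big)\big\|.
\end{equation}
For fixed $z$, the norm in~\eqref{R} is $(1+Z)$-Lipschitz in $(g,c,J)$. Hence $R$ is $1$-Lipschitz. Since the multipliers are minimized out, they need be neither unique nor continuous in $x$. Our merit function is
\[
\Phi(w)=f_u(w)+\mu\,R(D(w))^\gamma .
\]

\subsection{The stochastic model}

Rather than differentiating $y(\cdot)$, we expand the smooth maps $f_u$ and $D$ and leave $R$ intact. Given estimates $\bar D_k$, $D_k^i$, and $F_k^i$ of $D(w_k)$, $\nabla^iD(w_k)$, and $\nabla^if_u(w_k)$, set
\[
\hat f_k(w)=\sum_{i=1}^p\frac1{i!}F_k^i[w-w_k]^i,\qquad
\hat D_k(w)=\bar D_k+\sum_{i=1}^p\frac1{i!}D_k^i[w-w_k]^i .
\]
The model of $\Phi-f_u(w_k)$ and the region where it is used are
\[
\phi_k(w)=\hat f_k(w)+\mu R(\hat D_k(w))^\gamma,\qquad
W_k=\{w: x\in X,\ \|x-x_k\|\le\delta_x,\ \|y-y_k\|\le2\delta\}.
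\]

\subsection{The BSM method}

Algorithm~\ref{alg} states the bilevel stochastic model (BSM) method. The value $D(w_k)$ must be known much more accurately than its derivatives. It is therefore carried from one iterate to the next, with a batch size that grows with the length of the step. There is no separate LL solver, and no active set is estimated.

\begin{algorithm}[H]
\caption{Bilevel Stochastic Model (BSM) Method}\label{alg}
\textbf{Input:} $w_0$, scalars $0<\alpha\le\lambda\le1/2$, and an integer $K\ge1/\lambda$.

\textbf{For $k=0,\dots,K-1$ do}
\begin{description}
\item[\quad Step 1.] Set $\beta_0=1$ and $\beta_k=\max\{\lambda,\|w_k-w_{k-1}\|\}$ for $k\ge1$. Call the oracle $N_k=\lceil3L^2\sigma^2\beta_k\alpha^{-2p-2}\rceil$ times at $w_k$. Let $F_k^i$ $(1\le i\le p)$ and $D_k^i$ $(0\le i\le p)$ be the averages of the estimates.
\item[\quad Step 2.] If $k=0$, set $\bar D_0=D_0^0$. Otherwise, call the oracle at $N_k$ independent uniform points of $[w_{k-1},w_k]$, let $\tilde D_k^1$ be the average of the estimates of $\nabla D$, and set
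\[
\bar D_k=(1-\beta_k)\big(\bar D_{k-1}+\tilde D_k^1[w_k-w_{k-1}]\big)+\beta_kD_k^0 .
\]
\item[\quad Step 3.] Select (measurably) $w_{k+1}\in\argmin_{w\in W_k}\ \phi_k(w)+2\Lambda\|w-w_k\|^{1+\nu}$.
\end{description}
\textbf{End do}

\textbf{Output:} $\hat w=(\hat x,\hat y)$, drawn uniformly from $w_0,\dots,w_{K-1}$.
\end{algorithm}

\section{Assumptions, sensitivity, and stationarity}\label{sec:ass}

\subsection{General assumptions}

Our hypotheses are imposed only on a tube around the graph of $y(\cdot)$, namely
\[
U=\{(x,y): x\in X,\ \|y-y(x)\|\le\rho\},\qquad\rho\in(0,1].
\]
The first one takes the place of LICQ, SCS, and SOSC.

\begin{assumption}[Error bound]\label{a:eb}
The map $y(\cdot)$ is continuous on $X$, and each $y(x)$ satisfies the LL KKT conditions with a multiplier in $\mathcal Z$. There are $\gamma\in(0,1]$ and $\kappa\ge1$ such that
\[
\|y-y(x)\|\le\kappa\,R(D(x,y))^\gamma\qquad\text{for all }(x,y)\in U .
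\]
\end{assumption}

\begin{assumption}[Smoothness of order $p$]\label{a:smooth}
For an integer $p\ge1$, the maps $f_u$ and $D$ are $p$ times continuously differentiable near $U$. For some $L\ge1$, their first derivatives are bounded by $L$ on $U$ and their $p$-th derivatives are $L$-Lipschitz on $U$.
\end{assumption}

\begin{assumption}[Oracle]\label{a:oracle}
A call at $w\in U$ uses a fresh sample and returns unbiased estimates of $\nabla^if_u(w)$, $1\le i\le p$, and $\nabla^iD(w)$, $0\le i\le p$. Each has mean squared error at most $\sigma^2$ in the Frobenius norm, where $\sigma\ge1$. Answers outside $U$ are arbitrary.
\end{assumption}

The next result gives sufficient conditions for Assumption~\ref{a:eb}. Recall that the strong SOSC asks for the Hessian of the LL Lagrangian to be positive definite on the subspace orthogonal to the gradients of the equalities and of the inequalities with positive multipliers. Under SCS it coincides with the SOSC.

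\begin{proposition}[Validity of the error bound]\label{p:eb}
Let $f_\ell$ and $c$ be twice continuously differentiable and $y(\cdot)$ be continuous.
\begin{enumerate}
\item[(a)] If $X$ is compact and LICQ and the strong SOSC hold at every $y(x)$, then Assumption~\ref{a:eb} holds with $\gamma=1$ and some $Z,\rho,\kappa$.
\item[(b)] Let $f_\ell(x,\cdot)$ be $\mu_\ell$-strongly convex, $c_I(x,\cdot)$ convex, and $c_E(x,\cdot)$ affine. Let the operator norm of $\nabla_yc$ be at most $L$ on $U$, and let each $y(x)$ have a multiplier in $\mathcal Z$. Then Assumption~\ref{a:eb} holds with $\gamma=1/2$.
\item[(c)] If in (b) the constraints are $-y\le0$ and $\nabla_yf_\ell(x,\cdot)$ is $L$-Lipschitz, then it holds with $\gamma=1$.
\end{enumerate}
In (b) and (c), $\kappa$ depends only on $\mu_\ell$, $L$, and $Z$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:eb}.
\end{proof}

\subsection{Notation for constants}

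Until the end of Section~\ref{sec:rates}, we suppose that $\nu>0$ in~\eqref{nu}. Note that $\nu\le p$. We set
\begin{gather*}
\mu=\kappa(L+1),\qquad\Lambda=4\mu L,\qquad\delta=\min\{\rho/4,\ (18\Lambda)^{-1/\nu}/3\},\qquad\delta_x=(\delta/\kappa)^{1/\gamma}/L\le\delta,\\
\bar\zeta=(\delta/(8\mu))^{1/\gamma},\qquad M=\max\{3\cdot2^\nu\Lambda,\ 4L\delta\,\delta_x^{-1-\nu}\}.
\end{gather*}
The letter $C$ denotes positive constants that may change from line to line. They depend only on $p,\gamma,\kappa,\rho,L$ and, once these are introduced, on $L_y,\mu_f,\Theta$. They do not otherwise depend on the dimensions or on the number of constraints.

We call $w$ \emph{admissible} if $x\in X$ and $\|y-y(x)\|\le\delta$. As the LL problem may be nonconvex, we need one LL solution of fixed accuracy to start from.

\begin{assumption}[Starting point]\label{a:start}
The point $w_0$ is admissible, and $f(x_0)-f_*\le\Delta$ for some $\Delta\ge1$.
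\end{assumption}

\subsection{Sensitivity of the lower-level solution}

The error bound controls the variation of $y(\cdot)$ and makes $\Phi$ an exact penalty.

\begin{lemma}\label{l:sens}
Let Assumptions~\ref{a:eb}--\ref{a:smooth} hold. If $x,x'\in X$ and $\|x-x'\|\le\delta_x$, then
\begin{equation}\label{holder}
\|y(x)-y(x')\|\le\kappa(L\|x-x'\|)^\gamma\le\delta,\qquad|f(x)-f(x')|\le L\|w(x)-w(x')\|\le2L\delta .
\end{equation}
Moreover, $\Phi(w(x))=f(x)$ on $X$, and
\begin{equation}\label{exact}
\|y-y(x)\|\le\Phi(w)-f(x)\le L+\mu L\qquad\text{for all }w\in U .
\end{equation}
\end{lemma}

\begin{proof}
We have $R(D(w(x)))=0$, so $\Phi(w(x))=f(x)$. Let $x_t=x+t(x'-x)$. Let $\bar t$ be the largest number in $[0,1]$ such that $(x_t,y(x))\in U$ for all $t\le\bar t$. For these $t$ we have $R(D(x_t,y(x)))\le L\|x_t-x\|$, and hence $\|y(x)-y(x_t)\|\le\kappa(L\|x_t-x\|)^\gamma\le\delta<\rho$. Continuity of $y(\cdot)$ forces $\bar t=1$. It also follows that $[w(x),w(x')]\subset U$, which gives the bound on $f$.

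For $w\in U$, we have $|f_u(w)-f(x)|\le L\|y-y(x)\|\le L$ and $(L+1)\|y-y(x)\|\le\mu R(D(w))^\gamma\le\mu L$. This proves~\eqref{exact}.
\end{proof}

\subsection{Stationarity of the true objective function}

Since $\nabla f$ may not exist, we measure stationarity by the best regularized decrease of $f$,
\begin{equation}\label{gap}
\G(x)=\sup_{x'\in X}\big\{f(x)-f(x')-M\|w(x')-w(x)\|^{1+\nu}\big\}\;\ge\;0 .
\end{equation}
We say that $x$ is \emph{$\epsilon$-stationary} if $\G(x)\le\epsilon^{1+1/\nu}$. This scaling makes $\epsilon$ a slope, as the next remark shows.

\begin{remark}\label{r:meaning}\rm
(i) If $\G(x)=0$, then $f_u(w')\ge f_u(w(x))-M\|w'-w(x)\|^{1+\nu}$ for every feasible point $w'$ of~\eqref{BLP}. Hence $\nabla f_u(w(x))^\top v\ge0$ for every $v$ in the tangent cone to the feasible set at $w(x)$. This is Bouligand (B-)stationarity. Unlike Clarke or Goldstein stationarity, it excludes the origin for $f(x)=-|x|$.

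(ii) Let $y(\cdot)$ be Lipschitz continuous, $x$ be $\epsilon$-stationary, and $r=\epsilon^{1/\nu}$. Then $f\ge f(x)-C_1\epsilon r$ on $\{x'\in X:\|x'-x\|\le r\}$ for a constant $C_1$. A minimizer $\bar x$ of $f+2C_1\epsilon\|\cdot-x\|$ on this set satisfies $\|\bar x-x\|\le r/2$. By the triangle inequality, $f$ cannot decrease from $\bar x$ at a rate above $2C_1\epsilon$ in any feasible direction.

(iii) Let $p=\gamma=1$ and $\nabla f$ be Lipschitz continuous, as in~\cite{GKV}. The projected gradient step $v=P_X(x-\nabla f(x))-x$ satisfies $\nabla f(x)^\top v\le-\|v\|^2$. Taking $x'=x+tv$ in~\eqref{gap}, with a small constant $t$, shows that $\|v\|=O(\epsilon)$ at every $\epsilon$-stationary point.
\end{remark}

\section{Convergence rate of the BSM method}\label{sec:rates}

\subsection{Rate in the nonconvex case}

The analysis rests on two lemmas, one for a single step and one for a whole run. Let $d_k=\|w_{k+1}-w_k\|$, and define the estimation errors
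\[
e_k=\bar D_k-D(w_k),\qquad
e_k'=\sum_{i=1}^p\frac{\|F_k^i-\nabla^if_u(w_k)\|+\|D_k^i-\nabla^iD(w_k)\|}{i!},
\]
and $\zeta_k=\|e_k\|+(e_k')^{1+1/p}$. Progress at both levels is measured on $U$ by
\[
\Gamma(w)=\G(x)+\tfrac12\big(\Phi(w)-f(x)\big)\;\ge\;\G(x)+\tfrac12\|y-y(x)\| .
\]

\begin{lemma}\label{l:step}
Let Assumptions~\ref{a:eb}--\ref{a:smooth} hold. If $w_k$ is admissible and $\zeta_k\le\bar\zeta$, then $W_k\subset U$, the point $w_{k+1}$ is admissible, and
\begin{equation}\label{descent}
\Phi(w_{k+1})+\Lambda d_k^{1+\nu}\le\Phi(w_k)-\Gamma(w_k)+4\mu\zeta_k^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{holder} and $4\delta\le\rho$, the convex set $W_k$ lies in $U$. It contains $w(x)$ for every $x\in X$ with $\|x-x_k\|\le\delta_x$.

Let $w\in W_k$ and $d=\|w-w_k\|\le3\delta\le1$. By Taylor's theorem and the inequality $e_k'd\le(e_k')^{1+1/p}+d^{p+1}$, both $|\hat f_k(w)+f_u(w_k)-f_u(w)|$ and $\|\hat D_k(w)-D(w)\|$ are at most $\zeta_k+2Ld^{p+1}$. Since $R$ is $1$-Lipschitz, $t\mapsto t^\gamma$ is subadditive, and $\zeta_k\le1$, we get
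\[
|\phi_k(w)+f_u(w_k)-\Phi(w)|\le2\mu\zeta_k^\gamma+\Lambda d^{1+\nu}.
\]
Applying this at $w_{k+1}$ and at $w$, the optimality of $w_{k+1}$ in Step~3 yields
\begin{equation}\label{compare}
\Phi(w_{k+1})+\Lambda d_k^{1+\nu}\le\Phi(w)+3\Lambda\|w-w_k\|^{1+\nu}+4\mu\zeta_k^\gamma\qquad\text{for all }w\in W_k .
\end{equation}
For $w=w(x_{k+1})$, this inequality and~\eqref{exact} give
\[
\|y_{k+1}-y(x_{k+1})\|\le3\Lambda(3\delta)^{1+\nu}+4\mu\bar\zeta^\gamma\le\delta/2+\delta/2 .
\]
Thus $w_{k+1}$ is admissible.

Now let $t=\|y_k-y(x_k)\|\le\delta$. Because $3\Lambda(2\delta)^\nu\le1/2$, we have
\[
3\Lambda\|w(x)-w_k\|^{1+\nu}\le3\cdot2^\nu\Lambda\big(\|w(x)-w(x_k)\|^{1+\nu}+t^{1+\nu}\big)\le M\|w(x)-w(x_k)\|^{1+\nu}+t/2 .
\]
So, for $x\in X$ with $\|x-x_k\|\le\delta_x$, the choice $w=w(x)$ in~\eqref{compare} gives
\begin{equation}\label{compare2}
\Phi(w_{k+1})+\Lambda d_k^{1+\nu}\le f(x)+M\|w(x)-w(x_k)\|^{1+\nu}+t/2+4\mu\zeta_k^\gamma .
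\end{equation}
If $\|x-x_k\|>\delta_x$, cut $[x_k,x]$ into at most $2\|x-x_k\|/\delta_x$ pieces of length at most $\delta_x$. By~\eqref{holder},
\[
f(x_k)-f(x)\le4L\delta\|x-x_k\|/\delta_x\le M\|x-x_k\|^{1+\nu}.
\]
Hence~\eqref{compare2} for this $x$ follows from~\eqref{compare2} for $x_k$. The infimum over $X$ of the first two terms on the right of~\eqref{compare2} is $f(x_k)-\G(x_k)$. Since $t\le\Phi(w_k)-f(x_k)$, we obtain~\eqref{descent}.
\end{proof}

Long steps increase both the error $e_k$ and the batch sizes. The next lemma shows that the term $\Lambda d_k^{1+\nu}$ in~\eqref{descent} pays for both.

\begin{lemma}\label{l:run}
Let Assumptions~\ref{a:eb}--\ref{a:oracle} hold, let $f_*$ be finite, and let $w_0$ be admissible. Put $\Psi=\Phi(w_0)-f_*$ and $S=K\lambda+\lambda^{-\nu}\Psi$. Let $N$ be the number of calls made by Algorithm~\ref{alg}. There is an event $\A$, on which $\hat w$ is admissible, such that
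\[
\Prob(\A^c)\le C\alpha^{2p}S,\qquad
\E[1_\A\,\Gamma(\hat w)]\le\frac\Psi K+32\mu\,\alpha^{1+\nu},\qquad
\E[1_\A N]\le C\sigma^2\alpha^{-2p-2}S .
\]
\end{lemma}

\begin{proof}
Let $I_k$ be the indicator of the event that $\zeta_j\le\bar\zeta$ for all $j<k$, and let $\A=\{I_K=1\}$. Let $\E_k$ be the expectation conditioned on the history before iteration $k$. That history determines $I_k$, $w_k$, and $\beta_k$. By Lemma~\ref{l:step}, if $I_k=1$ then $w_k$ is admissible and all calls of iteration $k$ are made in $U$. Define the finite sums
\[
V=\alpha^{-2p-2}\sum_{k<K}\E[I_k\|e_k\|^2],\qquad B=\sum_{k<K}\E[I_k\beta_k],\qquad Q=\sum_{k<K}\E[I_{k+1}d_k^{1+\nu}].
\]

We first bound the errors when $I_k=1$. In Step~2, a single estimate of $\nabla D$ applied to $w_k-w_{k-1}$ has mean $D(w_k)-D(w_{k-1})$ and second moment at most $(L^2+\sigma^2)d_{k-1}^2\le2L^2\sigma^2\beta_k^2$. Thus, with $e_{-1}=0$, the vector $e_k-(1-\beta_k)e_{k-1}$ is a sum of two conditionally independent centered terms, whose variances add up to at most $3L^2\sigma^2\beta_k^2/N_k$. Consequently,
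\[
\E_k\|e_k\|^2\le(1-\lambda)\|e_{k-1}\|^2+\beta_k\alpha^{2p+2}.
\]
Summing and using $I_k\le I_{k-1}$, we get $\lambda V\le B$. Since $K\lambda\ge1$ and $\beta_k\le\lambda+\lambda^{-\nu}d_{k-1}^{1+\nu}$ for $k\ge1$,
\begin{equation}\label{VB}
\lambda V\le B\le2K\lambda+\lambda^{-\nu}Q .
\end{equation}
For the derivatives, Minkowski's inequality and $\sum_{i\ge1}1/i!\le2$ give
\begin{equation}\label{eprime}
\E_k(e_k')^2\le16\sigma^2/N_k\le6\alpha^{2p+2}/\lambda\le6\alpha^{2p}.
\end{equation}

We have $\zeta_k^\gamma\le\|e_k\|^\gamma+(e_k')^{(1+\nu)/p}$, where $(1+\nu)/p\le2$. We bound the first term using $v^{\gamma/2}\le1+v/2$ with $v=\alpha^{-2p-2}\|e_k\|^2$, and the second using Jensen's inequality and~\eqref{eprime}. By~\eqref{VB} and $\alpha\le\lambda$,
\[
\sum_{k<K}\E[I_k\zeta_k^\gamma]\le\alpha^{1+\nu}(7K+V/2)\le8K\alpha^{1+\nu}+Q/2 .
\]
Now sum~\eqref{descent} over the indices $k<K$ with $I_{k+1}=1$. The sum telescopes and ends at an admissible point, where $\Phi\ge f_*$. Since $\Lambda\ge4\mu$, we arrive at
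\[
\sum_{k<K}\E[I_{k+1}\Gamma(w_k)]+2\mu Q\le\Psi+32\mu K\alpha^{1+\nu}.
\]
This proves the second claim. It also gives $Q\le\Psi+16K\alpha^{1+\nu}$, and hence $B\le18S$ by~\eqref{VB}. The third claim follows because iteration $k$ makes at most $2N_k\le8L^2\sigma^2\alpha^{-2p-2}\beta_k$ calls.

Finally, $\zeta_k>\bar\zeta$ implies $\|e_k\|^2+(e_k')^2\ge1/C$. By Markov's inequality, \eqref{VB}, and~\eqref{eprime},
\[
\Prob(\A^c)=\sum_{k<K}\Prob(I_k=1,\ \zeta_k>\bar\zeta)\le C\alpha^{2p+2}(V+K/\lambda)\le C\alpha^{2p+2}S/\lambda^2\le C\alpha^{2p}S .
\]
\end{proof}

We can now state the nonconvex result. Whenever a theorem below gives a budget of calls, it is understood that the method is stopped, and returns $x_0$, if the budget would be exceeded.

\begin{theorem}\label{t:nc}
Let Assumptions~\ref{a:eb}--\ref{a:start} hold with $\nu>0$, and let $0<\epsilon\le1/\Delta$. Run Algorithm~\ref{alg} with $\alpha=\lambda=(c_0\epsilon)^{1/\nu}$ and $K=\lceil\Delta\alpha^{-1-\nu}\rceil$, where $c_0>0$ is a small enough constant. With probability at least $2/3$, it returns an $\epsilon$-stationary point within
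\[
C\,\Delta\,\sigma^2\,\epsilon^{-1-\omega}
\]
calls. Moreover, let $\hat x_s$ be the output of a complete run with $\epsilon=2^{-s}/\Delta$. Almost surely, $\G(\hat x_s)\to0$ and every limit point of $\{\hat x_s\}$ is B-stationary.
\end{theorem}

\begin{proof}
By~\eqref{exact}, $\Psi\le C\Delta$, and so $S\le C\Delta\alpha^{-\nu}$. As $2p-\nu\ge\nu$, Lemma~\ref{l:run} gives
\[
\Prob(\A^c)\le Cc_0\Delta\epsilon,\qquad\E[1_\A\G(\hat x)]\le Cc_0\epsilon^{1+1/\nu},\qquad\E[1_\A N]\le C\Delta\sigma^2(c_0\epsilon)^{-1-\omega},
\]
with $C$ independent of $c_0$. Choose $c_0$ so that $Cc_0\le1/10$ and $c_0^{1/\nu}\le1/2$, and take ten times the last bound as the budget. By Markov's inequality, the probability of failure is at most $3/10$.

For $\epsilon=2^{-s}/\Delta$, the first two bounds are summable in $s$. Hence, almost surely, $\A$ fails for only finitely many $s$ and $\sum_s\G(\hat x_s)<\infty$. The function $\G$ is a supremum of continuous functions, so it is lower semicontinuous and vanishes at every limit point. Remark~\ref{r:meaning}(i) concludes the proof.
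\end{proof}

\subsection{Rate in the strongly convex case}

Convexity of $f$ is a property of $x$ alone, so we now need distances in $x$ and in $w$ to be comparable. The function $f$ may still be nonsmooth.

\begin{assumption}[Lipschitz LL solution]\label{a:lip}
The map $y(\cdot)$ is $L_y$-Lipschitz on $X$.
\end{assumption}

By~\eqref{holder}, this holds automatically with $L_y=\kappa L$ when $\gamma=1$, and it implies that $f$ is $L(1+L_y)$-Lipschitz on $X$.

The \emph{restarted BSM method with exponent $\theta\in[0,1/\nu]$} runs Algorithm~\ref{alg} in stages $s=1,2,\dots$, each started at the output of the preceding one. Given small constants $c_0,\epsilon_0\in(0,1/2]$, stage $s$ uses
\[
\epsilon_s=2^{-s}\epsilon_0,\qquad\lambda_s=c_0\epsilon_s^\theta,\qquad\alpha_s=c_0\epsilon_s^{(1+\theta)/(1+\nu)},\qquad K_s=\lceil8/\lambda_s\rceil .
\]
The condition $\theta\nu\le1$ ensures that $\alpha_s\le\lambda_s$. The following theorem is proved in Appendix~\ref{app:convex}.

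\begin{theorem}\label{t:sc}
Let Assumptions~\ref{a:eb}--\ref{a:start} and~\ref{a:lip} hold with $\nu>0$, and let $f$ be $\mu_f$-strongly convex on $X$. For $\epsilon\in(0,1]$, the restarted BSM method with $\theta=\max\{0,(1-\nu)/(2\nu)\}$ returns, with probability at least $2/3$, a point with $f(\hat x)-f_*\le\epsilon$ within
\[
C\,\sigma^2\,\epsilon^{-\max\{\omega/2,\ 2/\gamma\}}
\]
calls.
\end{theorem}

\subsection{Rate in the convex case}

For convex $f$, only the exponent $\theta$ changes. The proof is also in Appendix~\ref{app:convex}.

\begin{theorem}\label{t:c}
Let Assumptions~\ref{a:eb}--\ref{a:start} and~\ref{a:lip} hold with $\nu>0$, let $f$ be convex on $X$, and let $X$ have diameter at most $\Theta$. For $\epsilon\in(0,1]$, the restarted BSM method with $\theta=1/\nu$ returns, with probability at least $2/3$, a point with $f(\hat x)-f_*\le\epsilon$ within
\[
C\,\sigma^2\,\epsilon^{-\omega}
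\]
calls.
\end{theorem}

\section{Optimality of the rates}\label{sec:lower}

In this section, an algorithm is any randomized procedure that knows $X$, $w_0$, and the constants in the assumptions, calls the oracle adaptively at points of $X\times\R^m$, and returns some $\hat x\in X$. All constants now depend only on $p$.

\begin{theorem}\label{t:lower}
Let $p\ge1$ and $\gamma\in\{1,1/2\}$. Set $\rho=1$ and $Z=5$. There are constants $L,\kappa,L_y,c_1>0$ such that the following holds for all $\sigma,\Delta\ge1$ and $0<\epsilon\le c_1/\Delta$.

Suppose that $\nu>0$. For every algorithm that makes at most $N$ calls, there is a problem satisfying Assumptions~\ref{a:eb}--\ref{a:start} and~\ref{a:lip} on which, with probability at least $3/4$,
\begin{enumerate}
\item[(a)] $\hat x$ is not $\epsilon$-stationary, provided $N\le c_1\Delta\sigma^2\epsilon^{-1-\omega}$;
\item[(b)] $f(\hat x)-f_*>\epsilon$, with $f$ being $1$-strongly convex, provided $N\le c_1\sigma^2\epsilon^{-\max\{\omega/2,2/\gamma\}}$;
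\item[(c)] $f(\hat x)-f_*>\epsilon$, with $f$ linear and $X$ of diameter $\sqrt2$, provided $N\le c_1\sigma^2\epsilon^{-\omega}$.
\end{enumerate}
Suppose instead that $\nu=0$, that is, $\gamma=1/2$ and $p=1$. Then the conclusions of (b) and (c) hold for \emph{every} $N$, on problems satisfying Assumptions~\ref{a:eb}--\ref{a:oracle} and~\ref{a:lip} with $\|y_0-y(x_0)\|$ arbitrarily small.

In all cases the LL problem is a strongly convex quadratic program. For $\gamma=1$ its constraints are $y\ge0$, and for $\gamma=1/2$ they satisfy Slater's condition.
\end{theorem}

\subsection{The hard instances}

In our instances, $f$ decreases with slope $\eta$ along one unknown coordinate among many. Near the points that an algorithm can find, the identity of that coordinate enters the data only through a rarely observed term of size $(\eta r)^{1/\gamma}$. The LL constraints convert this small term into the slope $\eta$. Chaining $T$ such blocks gives the nonconvex bound.

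Let $q=1/\gamma\in\{1,2\}$, let $T$ and $n_0$ be powers of two, and let $n=Tn_0$. The remaining parameters $\eta,\bar s\in(0,1]$, $r\in(0,1/4]$, and $\mu_f\in\{0,1\}$ must satisfy
\begin{equation}\label{params}
\eta\sqrt T\le1,\qquad\mu_f=0\ \text{ if }T>1,\qquad\text{and either }\eta\le r^\nu\ \text{ or }\ \bar s<r/4 .
\end{equation}
Write $x=(x^1,\dots,x^T)$ with $x^t\in\R^{n_0}$, and let
\[
X=\{x\ge0:\ \one^\top x^t\le\bar s\ \text{ for all }t\}.
\]
An instance is indexed by $j=(j_1,\dots,j_T)\in\{1,\dots,n_0\}^T$. Let $\e_t\in\R^n$ be the unit vector of coordinate $j_t$ in block $t$. Put $s_t=\e_t^\top x$ and $s_0=1$. Fix a smooth nondecreasing function $A$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define
\begin{align*}
\chi_t&=A(s_{t-1})\Big(1-\sum_{i\ge t}(16s_i-1)_+^{2p+2}\Big)_+^{p+2},&
\psi_t&=s_t\big(A(s_{t-1})-\chi_t\big),\\
h(x)&=\eta\big(A(s_{t-1})x^t\big)_{t=1}^T-\eta\sum_t\psi_t\e_t,&
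b(x)&=\eta^q\sum_t\chi_t\big(r^q+s_t^qA(s_t/r)\big)\e_t .
\end{align*}
Let $H$ be a normalized Hadamard matrix, that is, an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. For $a,y^+,y^-\in\R^n$, set
\[
\mathcal Q(a,y^+,y^-)=\tfrac12\|a\|^2+\tfrac12\|y^+-Ha\|^2+\tfrac12\|y^-+Ha\|^2 .
\]
For $\gamma=1$, the LL variables are $y=(y^0,y^+,y^-)\in\R^{3n}$ and the LL problem is
\begin{equation}\label{LL1}
\min_{y\ge0}\ \ \mathcal Q(b(x)-y^0,y^+,y^-)+2h(x)^\top y^0 .
\end{equation}
For $\gamma=1/2$, they are $y=(a,v,y^+,y^-)\in\R^{4n}$ and the LL problem is
\begin{equation}\label{LL2}
\begin{split}
\min_y\ \ &\mathcal Q(a,y^+,y^-)+\tfrac12\|v+2n^{-1/2}\one\|^2\\
\text{s.t.}\ \ &-v\le H\big(b(x)-h(x)\circ a\big)\le v,\qquad a\le h(x),\qquad y^+,y^-\ge0 .
\end{split}
\end{equation}
In both cases $w_0=0$ and
\[
f_u(x,y)=-n^{-1/2}\one^\top(y^++y^-)-\eta\sum_t\psi_t+\frac{\mu_f}2\|x\|^2 .
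\]
At each call, the oracle draws $\xi\in\{0,1\}$ with $\Prob(\xi=1)=\pi$. It replaces the term $r^q$ in $b$ by $r^q\xi/\pi$, and returns the resulting data and derivatives. There is no other noise.

\begin{proposition}[Regularity of the instances]\label{p:hard}
There are constants $L,\kappa,L_y,C_0$ such that, under~\eqref{params} and with $\pi=\min\{1,C_0(\eta r)^{2q}/\sigma^2\}$, every instance satisfies Assumptions~\ref{a:eb}--\ref{a:oracle} and~\ref{a:lip} with $\rho=1$ and $Z=5$. Moreover, $\|y(0)\|=(\eta r)^q$ and
\begin{equation}\label{hardf}
f(x)=-\eta\sum_{t=1}^TA(s_{t-1})s_t+\frac{\mu_f}2\|x\|^2\qquad\text{on }X .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\subsection{The cost of finding the hidden coordinates}

The next lemma shows that the indices $j_t$ are discovered one at a time, at a cost of about $1/\pi$ calls each.

\begin{lemma}\label{l:info}
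Let $0<\vartheta\le r/4$, $N\le T/(8\pi)$, and $n_0\ge8T(N+1)/\vartheta$. For every algorithm that makes at most $N$ calls, there is an index $j$ for which the output satisfies $s_T<\vartheta$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Suppose that a point $x$ satisfies
\begin{equation}\label{hidden}
s_i<\vartheta\quad\text{for all }i\ge t .
\end{equation}
Since $\vartheta\le r/4\le1/16$, the following identities hold on a neighborhood of $x$. All terms of $h$, $b$, and $f_u$ with index larger than $t$ vanish. We have $\chi_t=A(s_{t-1})$, $\psi_t=0$, and $A(s_t/r)=0$. The summands with $i\ge t$ vanish in $\chi_1,\dots,\chi_{t-1}$. Call \emph{$t$-truncated} the oracle obtained by making these substitutions everywhere. It agrees with the true oracle at $(x,y)$, for every $y$, whenever~\eqref{hidden} holds. Its answer depends on $j$ only through $j_1,\dots,j_{t-1}$ if $\xi=0$, and only through $j_1,\dots,j_t$ if $\xi=1$.

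Draw $j$ uniformly, independently of the seed of the algorithm and of the samples $\xi_1,\dots,\xi_N$. We may suppose that exactly $N$ calls are made, and we regard the output as query $N+1$. Let $t_k=1+\xi_1+\dots+\xi_{k-1}$. Consider the auxiliary run in which call $k$ is answered by the $t_k$-truncated oracle (by the true one if $t_k>T$). Given the seed and the samples, induction shows that query $k$ of this run depends only on $j_1,\dots,j_{t_k-1}$. At this query, each $s_i$ with $i\ge t_k$ is therefore nonnegative with conditional mean at most $1/n_0$.

By Markov's inequality and a union bound, every query $k\le N+1$ satisfies~\eqref{hidden} with $t=t_k$, except with probability $T(N+1)/(n_0\vartheta)\le1/8$. When they all do, the auxiliary and true runs coincide. In addition, $\Prob(t_{N+1}>T)\le\pi N/T\le1/8$. So the true output has $s_T<\vartheta$ with probability at least $3/4$. This holds on average over $j$, and hence for some $j$.
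\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
In each case we take $n_0$ as large as Lemma~\ref{l:info} requires. The lemma then applies whenever
\begin{equation}\label{budget}
N\le\frac{T\sigma^2}{8C_0(\eta r)^{2q}} .
\end{equation}
Let $\nu>0$. Unless stated otherwise, we choose $\bar s=1$, $r=\eta^{1/\nu}$, and $\vartheta=\min\{r/4,\eta/2\}$. Since $q(1+\nu)=p+1$, we then have $(\eta r)^{2q}=\eta^\omega$. If $c_1$ is small enough, all the choices below satisfy~\eqref{params}, $r\le1/4$, and $\|y(0)\|\le\delta$.

(a) Let $\mu_f=0$ and $\eta=C_2\epsilon$ with $C_2=4+2M(1+L_y)^{1+\nu}2^{1+\nu}$. Let $T$ be the largest power of two not exceeding $\Delta/\eta$. Then $f(0)-f_*\le\eta T\le\Delta$, and~\eqref{budget} allows $c_1\Delta\sigma^2\epsilon^{-1-\omega}$ calls.

Suppose that $x\in X$ has $s_T<1/2$, and let $t$ be the first index with $s_t<1/2$. Then $A(s_{t-1})=1$. Let $x+d\in X$ be obtained from $x$ by replacing block $t$ with the $j_t$-th unit vector, so that $\|d\|\le\sqrt2$. Moving along $d$ increases $s_t$ at rate at least $1/2$ and leaves the other $s_i$ fixed. As $A$ is nondecreasing, \eqref{hardf} gives
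\begin{equation}\label{slope}
f(x+\tau d)\le f(x)-\eta\tau/2\qquad\text{for all }\tau\in[0,1].
\end{equation}
With $\tau=\epsilon^{1/\nu}$, the choice of $C_2$ yields $\G(x)\ge2\epsilon^{1+1/\nu}$.

(b) Let $T=\mu_f=1$. First take $\eta=4\sqrt\epsilon$. If $s_1<\eta/2$, then $f(x)-f_*=\frac12\|x-\eta\e_1\|^2>2\epsilon$. Here~\eqref{budget} allows $c_1\sigma^2\epsilon^{-\omega/2}$ calls.

Next take $\eta=1$, $\bar s=4\epsilon$, $r=20\epsilon$, and $\vartheta=\epsilon$. Then $f_*\le-\bar s+\bar s^2/2\le-2\epsilon$, while $s_1<\epsilon$ implies $f(x)>-\epsilon$. Here~\eqref{budget} allows $c_1\sigma^2\epsilon^{-2/\gamma}$ calls. We use whichever of the two instances gives the larger bound.

(c) Let $T=1$, $\mu_f=0$, and $\eta=2\epsilon$. If $s_1<1/2$, then $f(x)-f_*=\eta(1-s_1)>\epsilon$. Here~\eqref{budget} allows $c_1\sigma^2\epsilon^{-\omega}$ calls.

Finally, let $\nu=0$. The condition $\eta\le r^\nu$ now holds for every $r$. We use the first instance of (b) and the instance of (c), with $r$ so small that~\eqref{budget} holds for the given $N$.
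\end{proof}

\begin{remark}\rm
The lower bound does not rely on the strength of the measure $\G$. The function~\eqref{hardf} is smooth, with $\|\nabla f\|\le C$ on $X$. For $v=P_X(x-\nabla f(x))-x$ and $x+d\in X$, the projection inequality gives $-\nabla f(x)^\top d\le\|v\|(\|\nabla f(x)\|+\|d\|)$. Thus~\eqref{slope} implies $\|v\|\ge\eta/C$, and (a) also holds for the projected gradient criterion. The same argument applies to the linear instance when $\nu=0$, which explains the first entry in the last column of Table~\ref{tab}. In that case one can take $r$ of order $N^{-1/4}$ and $n$ of order $N^{5/4}$, so that a fixed accuracy requires $\Omega(n^{4/5})$ calls.
\end{remark}

\section{Concluding remarks and future work}\label{sec:end}

We extended the nonconvex, strongly convex, and convex guarantees of~\cite{GKV} to LL problems that only satisfy a KKT error bound, and we found the exact sample complexity when strict complementarity or linear independence is lost. The rates are governed by $\nu=\gamma(p+1)-1$, which weighs the order of the oracle against the degeneracy of the LL problem.

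Several questions remain. We proved optimality only for $\gamma\in\{1,1/2\}$. Our lower bounds use noise of bounded variance that is not uniformly bounded, and they restrict the calls to $x\in X$. Most importantly, Step~3 is not a polynomial-time operation in general. For nonconvex $f$ some difficulty is to be expected, since checking local optimality is NP-hard already for linear bilevel problems~\cite{VSJ}. For convex $f$, we do not know whether the dimension-free rates can be attained in polynomial time.

\appendix

\section{Proposition~\ref{p:eb}}\label{app:eb}

\begin{proof}
Fix $w=(x,y)$ and write $D(w)=(g,c,J)$. Let $z$ attain the minimum in~\eqref{R}, and put $\varrho=(1+Z)R(D(w))$ and $t=\|y-y(x)\|$. Define
\[
v_I=\min(z_I,-c_I),\qquad v_E=-c_E,\qquad\tilde z=(z_I-v_I,\ z_E),\qquad e=g+J\tilde z .
\]
Then $\tilde z_I\ge0$, $c_I+v_I\le0$, $c_E+v_E=0$, and $\tilde z^\top(c+v)=0$. In other words, $(y,\tilde z)$ is a KKT pair of the LL problem with objective $f_\ell-e^\top y$ and constraint functions $c+v$. Also, $\|v\|\le\varrho$ and $\|e\|\le(1+\|J\|)\varrho$.

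(a) We use Robinson's theorem~\cite[Theorems 2.1 and 4.1]{Rob}. It states that if LICQ and the strong SOSC hold at a KKT pair for $\bar x$, then for $(x,e,v)$ near $(\bar x,0,0)$ the perturbed problem has exactly one KKT pair in a fixed neighborhood of the given one, and this pair is Lipschitz continuous in $(x,e,v)$.

The multipliers $z(x)$ are unique by LICQ. They are bounded on the compact set $X$, since otherwise a limit of $z(x)/\|z(x)\|$ would contradict LICQ. Let $Z$ be a bound. If the claim were false, there would be points $(x_i,y_i)$ with $x_i\to\bar x$ and $i\varrho_i<t_i\le1/i$. Then $y_i\to y(\bar x)$ and $\varrho_i\to0$. Every limit point of the bounded sequences $\tilde z_i$ and $z(x_i)$ is a multiplier at $\bar x$, so both converge to $z(\bar x)$. Robinson's theorem, applied to $(x_i,e_i,v_i)$ and $(x_i,0,0)$, gives $t_i=O(\varrho_i)$. This is a contradiction.

(b) Let $z^*\in\mathcal Z$ be a multiplier for $y^*=y(x)$, and omit $x$ from the notation. The Lagrangians $\mathcal L(\cdot,\tilde z)$ and $\mathcal L(\cdot,z^*)$ are $\mu_\ell$-strongly convex, so
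\[
\mathcal L(y^*,\tilde z)-\mathcal L(y,\tilde z)\ge-\|e\|t+\tfrac{\mu_\ell}2t^2,\qquad\mathcal L(y,z^*)-\mathcal L(y^*,z^*)\ge\tfrac{\mu_\ell}2t^2 .
\]
The left-hand sides add up to $(\tilde z-z^*)^\top(c(y^*)-c(y))$. We have $\tilde z^\top c(y^*)\le0=z^{*\top}c(y^*)$ and $z^{*\top}(c(y)+v)\le0=\tilde z^\top(c(y)+v)$. Therefore
\begin{equation}\label{mono}
\mu_\ell t^2\le\|e\|t+(\tilde z-z^*)^\top v .
\end{equation}
Since $(\tilde z-z^*)^\top v=(z-z^*)^\top v-\|v_I\|^2\le2Z\varrho$ and $t\le1$ on $U$, we obtain $\mu_\ell t^2\le(1+L+2Z)\varrho$.

(c) Now $J$ is minus the identity. Hence $\|e\|\le2\varrho$ and $\|\tilde z-z^*\|=\|\nabla_yf_\ell(y)-e-\nabla_yf_\ell(y^*)\|\le Lt+2\varrho$. Inequality~\eqref{mono} gives $\mu_\ell t^2\le(2+L)\varrho t+2\varrho^2$, so $t$ is at most a constant times $\varrho$.
\end{proof}

\section{Theorems~\ref{t:sc} and~\ref{t:c}}\label{app:convex}

\begin{proof}
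In both cases $f$ has a minimizer $x_*$ on $X$. For $x\in X$, write $t=\|x-x_*\|$. In the strongly convex case, $\frac{\mu_f}2t^2\le f(x)-f_*\le L(1+L_y)t$. So in both cases $t\le C$, and $\Phi(w_0)-f_*\le C$ by~\eqref{exact}.

Let $\epsilon'\in(0,1]$ and $\lambda=c_0(\epsilon')^\theta$. Taking $x'=x+\lambda(x_*-x)$ in~\eqref{gap} and using convexity,
\[
\G(x)\ge\lambda\big(f(x)-f_*-C\lambda^\nu t^{1+\nu}\big).
\]
We bound $\lambda^\nu t^{1+\nu}$ in each situation.
\begin{itemize}
\item In Theorem~\ref{t:c}, $\theta=1/\nu$ and $\lambda^\nu t^{1+\nu}\le Cc_0^\nu\epsilon'$.
\item In Theorem~\ref{t:sc} with $\nu\ge1$, $\theta=0$ and $\lambda^\nu t^{1+\nu}\le Cc_0^\nu t^2$.
\item In Theorem~\ref{t:sc} with $\nu<1$, $\lambda^\nu t^{1+\nu}=c_0^\nu(\epsilon')^{(1-\nu)/2}(t^2)^{(1+\nu)/2}\le c_0^\nu(\epsilon'+t^2)$.
\end{itemize}
In the last two, $t^2\le2(f(x)-f_*)/\mu_f$. Fixing $c_0$ small enough, we get $\G(x)\ge\frac\lambda2(f(x)-f_*)-\lambda\epsilon'$ in all three. Hence
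\begin{equation}\label{growth}
\Gamma(w)\ge\tfrac\lambda2\big(\Phi(w)-f_*\big)-\lambda\epsilon'\qquad\text{for all }w\in U .
\end{equation}

Let $\hat w_s$ be the output of stage $s$, with $\hat w_0=w_0$. Let $\A_s$ be the event that the event $\A$ of Lemma~\ref{l:run} occurs in each of the first $s$ stages, and let $\Psi_s=\E[1_{\A_s}(\Phi(\hat w_s)-f_*)]$. On $\A_{s-1}$ the point $\hat w_{s-1}$ is admissible, so Lemma~\ref{l:run} applies to stage $s$ conditionally on the past. By~\eqref{growth}, $K_s\lambda_s\ge8$, and $\alpha_s^{1+\nu}\le\lambda_s\epsilon_s$,
\[
\Psi_s\le\frac2{\lambda_s}\Big(\frac{\Psi_{s-1}}{K_s}+32\mu\alpha_s^{1+\nu}\Big)+2\epsilon_s\le\frac{\Psi_{s-1}}4+66\mu\epsilon_s .
\]
By induction, $\Psi_s\le4^{-s}\Psi_0+132\mu\epsilon_s$. In particular, $\Psi_s\le C$ with $C$ independent of $\epsilon_0$. Using $K_s\lambda_s\le9$, $\alpha_s\le\lambda_s$, and $\nu\le p$, Lemma~\ref{l:run} also gives
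\[
\Prob(\A_{s-1}\setminus\A_s)\le C\alpha_s^{2p}\big(9+\lambda_s^{-\nu}\Psi_{s-1}\big)\le C\alpha_s^p .
\]
The $\alpha_s$ decrease geometrically, so we can fix the constant $\epsilon_0$ to make these probabilities add up to at most $1/10$.

With $\epsilon_0$ fixed, $\Psi_s\le C_3\epsilon_s$ for a constant $C_3$ and all $s\ge0$. Since $\theta\nu\le1$, it follows that $\lambda_s^{-\nu}\Psi_{s-1}\le C$. Thus the number of calls in stage $s$, multiplied by $1_{\A_s}$, has expectation at most
\[
C\sigma^2\alpha_s^{-2p-2}\le C\sigma^2\epsilon_s^{-2(1+\theta)/\gamma}.
\]
Stop at the first stage $s\ge1$ with $C_3\epsilon_s\le\epsilon/10$. The bounds on the calls add up to at most $C\sigma^2\epsilon^{-2(1+\theta)/\gamma}$, and we take ten times this number as the budget. Since $f(\hat x_s)\le\Phi(\hat w_s)$ on $\A_s$, two uses of Markov's inequality show that the probability of failure is at most $3/10$. Finally, $2(1+\theta)/\gamma$ equals $\omega$ for $\theta=1/\nu$, equals $\omega/2$ for $\theta=(1-\nu)/(2\nu)$, and equals $2/\gamma$ for $\theta=0$.
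\end{proof}

\section{Proposition~\ref{p:hard}}\label{app:hard}

\begin{proof}
The support of $\chi_t$ lies in $\{s_{t-1}\ge1/4,\ s_i\le1/8\text{ for all }i\ge t\}$. These closed sets are pairwise disjoint. Hence, near any point, at most one $\chi_t$ is nonzero.

\medskip\noindent{\it 1) The LL solution.}
Let $x\in X$ and $a_*=\eta\sum_ts_t\chi_t\e_t$. We have $h\ge0$, $\|h\|\le\eta\sqrt T\le1$, and $\e_t^\top h=\eta s_t\chi_t$. Let $\e=\e_t$ if some $\chi_t$ is nonzero at $x$, and $\e=\e_1$ otherwise. With $\bar h=\e^\top h$, we can write
\[
a_*=\bar h\e,\qquad b=(\bar h^q+\tau)\e,\qquad0\le\tau\le2 .
\]
Here $\tau\ge0$ because $\chi_t\in[0,1]$ and $r^q+s^qA(s/r)\ge s^q$ for all $s\ge0$.

Set $y^\pm=(\pm Ha_*)_+$. At $(a_*,y^+,y^-)$ one computes
\[
\nabla_a\mathcal Q=3a_*-H^\top(y^+-y^-)=2a_*,\qquad\nabla_{y^\pm}\mathcal Q=y^\mp .
\]
So the KKT conditions for $y^\pm\ge0$ hold with multipliers $y^\mp$.

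In~\eqref{LL1}, take $y^0=b-a_*=\tau\e$. The gradient with respect to $y^0$ is $2(h-a_*)$. It is nonnegative and orthogonal to $\e$, so the KKT conditions hold.

In~\eqref{LL2}, take $a=a_*$ and $v=\tau n^{-1/2}\one$. Then $H(b-h\circ a)=\tau H\e$, and the point is feasible. Give the constraints $\pm H(b-h\circ a)-v\le0$ the multipliers $z^\pm=(2+\tau)(\pm H\e)_+$, and give $a-h\le0$ the multiplier $\tau\bar h\e$. These multipliers are positive only on active constraints. Stationarity in $v$ and in $a$ reads
\[
v+2n^{-1/2}\one-z^+-z^-=0,\qquad2a_*-h\circ H^\top(z^+-z^-)+\tau\bar h\e=0 .
\]
Both identities hold, since $z^++z^-=(2+\tau)n^{-1/2}\one$ and $z^+-z^-=(2+\tau)H\e$. Slater's condition holds with $a=h-\one$, $y^\pm=\one$, and $v$ large.

In both problems the multiplier vector has norm at most $5$. The eigenvalues of $\nabla^2\mathcal Q$ are $1$ and $2\pm\sqrt3$, so both problems are strongly convex and the points above are their unique solutions. Since $a_*$ is a nonnegative multiple of a coordinate vector,
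\[
n^{-1/2}\one^\top(y^++y^-)=n^{-1/2}\|Ha_*\|_1=\eta\sum_ts_t\chi_t .
\]
This proves~\eqref{hardf}. At $x=0$ we have $a_*=0$ and $\tau=(\eta r)^q$, which gives $\|y(0)\|=(\eta r)^q$.

\medskip\noindent{\it 2) Smoothness.}
All bounds in this part concern derivatives of order at most $p+1$ at points with $x\in X$.

Let $\Sigma=\sum_{i\ge t}u_i^{2p+2}$, where $u_i=(16s_i-1)_+$. On the support of $\chi_t$ we have $\Sigma\le1$. There, for $1\le l\le p+1$, the tensor $\nabla^l\Sigma$ is diagonal with entries at most $Cu_i^{p+1}$, so $\|\nabla^l\Sigma\|_F^2\le C\Sigma\le C$. By the chain and product rules, $\chi_t$ is of class $C^{p+1}$ and
\begin{equation}\label{chi}
\|\nabla^l\chi_t\|_F\le C,\qquad0\le l\le p+1 .
\end{equation}
Since the supports are disjoint, $a_*$ and $\eta\sum_ts_t\chi_t$ have derivatives bounded by $C$.

The same is true of $b$. Indeed, if $\eta\le r^\nu$, then the derivatives of $s\mapsto\eta^qs^qA(s/r)$ on $[0,1]$ are at most $C\eta^qr^{q-p-1}=C(\eta r^{-\nu})^q\le C$. If $\bar s<r/4$, this function vanishes near $[0,\bar s]$.

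Next let $\mathcal B(x)=(A(s_{t-1})x^t)_{t=1}^T$. Its block $t$ depends only on blocks $t-1$ and $t$ of $x$ and has bounded derivatives. So, for unit vectors $d_1,\dots,d_l$ (with $d_1^0=0$),
\[
\|\nabla^l\mathcal B[d_1,\dots,d_l]\|^2\le C\sum_t\big(\|d_1^{t-1}\|^2+\|d_1^t\|^2\big)\le2C .
\]
Let $\Pi$ be the orthogonal projector onto $\{\e_1,\dots,\e_T\}^\perp$. Then
\[
h=\eta\,\Pi\mathcal B+a_*,\qquad\eta\sum_t\psi_t=\Big(\eta\sum_t\e_t\Big)^{\!\top}\mathcal B-\eta\sum_ts_t\chi_t,
\]
and $\|\eta\sum_t\e_t\|=\eta\sqrt T\le1$. Hence $h$ and $f_u$ have derivatives bounded by $C$.

The scalar $\tau=\sum_t\big(\e_t^\top b-(\e_t^\top a_*)^q\big)$ is a sum of terms with disjoint supports and bounded derivatives. The formulas of Part~1 then show that $y(\cdot)$ is bounded and Lipschitz continuous with constants $C$. In particular, $U$ lies in the convex set $X\times\{\|y\|\le C\}$.

For both LL problems, $D$ is an affine function of $(y,h,b)$ and, in~\eqref{LL2}, of $h\circ a$. Its linear part has operator norm at most $C$. For the component $\nabla_yc$, this uses $\|\mathrm{diag}(h)H^\top\|_F=\|h\|$. Since $\|h\circ a\|\le\|h\|\|a\|$, the derivatives of $D$ of orders $1$ to $p+1$ are bounded by $C$ on that convex set. This proves Assumption~\ref{a:smooth}.

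\medskip\noindent{\it 3) Error bound and oracle.}
The operator norm of $\nabla_yc$ is at most $C$. So Assumption~\ref{a:eb} follows from Proposition~\ref{p:eb}(c) for~\eqref{LL1}, and from Proposition~\ref{p:eb}(b) for~\eqref{LL2}.

The sampled data differ from $D$ by a fixed linear map, of norm at most $C$, applied to
\[
(\xi/\pi-1)(\eta r)^q\sum_t\chi_t\e_t .
\]
The estimates are therefore unbiased. By~\eqref{chi}, their mean squared errors in the Frobenius norm are at most $C_0(\eta r)^{2q}(1-\pi)/\pi$ for a constant $C_0$. This is at most $\sigma^2$ for the stated value of $\pi$.
\end{proof}

\end{document}
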